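# Polynomial-Time Binary Matrix Factorization for Noisy, Overlapping Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood behind the BYY-BMF algorithm of Tu, Chen and Xu is a noisy-OR network, but their recovery theorem covers only disjoint complexes without noise. This paper treats overlapping complexes under unknown addition and deletion rates. We show that a pairwise separation condition suffices to recover the number $m$ of complexes and the membership matrix exactly, and all rates to any accuracy, in polynomial time. The data density and the deletion rates are bounded, and each complex has at least order $\log m$ members. There are no anchor rows, rank conditions or random-graph assumptions. The number of complexes through a protein is unrestricted, and $m$ may be exponentially larger than the number of proteins. Separation holds for every such membership matrix once the deletion rates are slightly perturbed. Neither separation nor the logarithmic size can be dropped.

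## 1 Overlapping Complexes under Random Additions and Deletions

Following [2], Tu, Chen and Xu [1] evaluate BYY-BMF on data with random additions and deletions. Their analysis assumes disjoint all-one blocks, and estimates the success probability of a random start as $m!/m^m$. We ask when the complexes and their number can be found efficiently with both noise and overlap present.

Let $\boldsymbol A\in\{0,1\}^{n\times m}$, and call $A_j=\{i: a_{ij}=1\}$ the $j$-th *complex*. The $N$ columns of $X$ are independent copies of a vector $\boldsymbol x$. First, hidden variables $y_j\sim\mathrm{Bernoulli}(\alpha_j)$ are drawn independently. Given $\boldsymbol y$, the entries of $\boldsymbol x$ are independent, with

$$\Pr\{x_i=0\mid \boldsymbol y\}=e^{-\nu_i}\prod_{j=1}^m d_{ij}^{\,y_j},\qquad d_{ij}=e^{-\eta_{ij}a_{ij}}. \tag{1}$$

Thus $\nu_i\ge0$ governs additions, $d_{ij}$ is the deletion rate of protein $i$ in complex $j$, and $d_{ij}=1$ for $i\notin A_j$. The link function of [1] has constant $\eta$ and $\nu$. In general, eq.(1) is the two-layer noisy-OR network.

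The algorithm is given three bounds $M\ge m$, $L\ge1$ and $0<\gamma\le1/4$, and we assume:

- **(A1)** $1/M\le\alpha_j\le1/3$, and $\gamma\le d_{ij}\le1-\gamma$ for $i\in A_j$.
- **(A2)** $\nu_i+\sum_j a_{ij}\alpha_j\le L$ for every $i$.
- **(A3)** $\sum_{i\in A_j}|d_{ij}-d_{ij'}^{\,\ell}|\ge\gamma|A_j|$ for all $j\ne j'$ and all integers $\ell\ge1$.
- **(A4)** $|A_j|\ge C\ln M$ for every $j$, where $C=C(L,\gamma)$.

Condition (A2) keeps the rows of $X$ from being almost all ones. Condition (A3) says that no complex looks, on its own members, like $\ell$ superposed copies of one other complex.

Earlier guarantees need more structure. The algorithms for OR gates [3] and for noisy-OR networks with equal priors and finitely many weights [4] take time exponential in the number of complexes through a protein. The graph is given in [5], must be quartet-learnable in [6], and must have anchor rows in [7]. The closest result is that of Arora, Ge, Ma and Risteski [8]. Their tensor method needs $n\ge m$ and spectral conditions, and its guarantee includes a systematic error that persists as $N\to\infty$. Theorem 1 has none of these restrictions. On the other hand, [8] allows arbitrarily small nonzero weights, which (A1) excludes.

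Several ingredients are borrowed. All-zero probabilities are used in [3–6], subtraction of learned units in [5, 6], and the logarithmic expansion, at orders two and three, in [8]. Enumeration on a small random subset is the exhaustive sampling of [9]. The new steps locate a complex although the expansion has mixed signs, and isolate it using pairwise separation alone.

## 2 A Theoretical Analysis on the Peel-BMF Algorithm

### 2.1 Algorithm Details of Peel-BMF

A *pattern* on $S\subseteq[n]$ is a vector $z\in\{0,1\}^S$, and $|z|$ is its number of ones. We write $1_T$ for the all-one pattern on $T$, and $(z,0_i)$ for $z$ extended by a zero at $i$. For $u\in[0,1]^S$ put

$$P_u(z)=\prod_{i\in S}u_i^{1-z_i}(1-u_i)^{z_i}.$$

Let $d_j=(d_{ij})_i$, with powers taken entrywise, and let $o_j=\alpha_j/(1-\alpha_j)\in[1/M,1/2]$.

Define $F(B)=\ln\Pr\{x_i=0\ \forall i\in B\}$. For a pattern with zero set $Z_0$, one set $Z_1$ and $|z|\ge2$, put

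$$\Lambda(z)=\sum_{U\subseteq Z_1}(-1)^{|U|}F(Z_0\cup U),\qquad 
\Lambda_j(z)=\sum_{U\subseteq Z_1}(-1)^{|U|}\ln\Big(1+o_j\prod_{i\in Z_0\cup U}d_{ij}\Big). \tag{2}$$

Empirical frequencies give $\hat F$ and $\hat\Lambda$. Estimates $(\hat o_j,\hat d_j)$ give $\hat\Lambda_j$.

Let $\Omega=[\gamma,1-\gamma]\cup\{1\}$. For a function $\hat\Gamma$ of patterns on $S$ and a vector $g\in\Omega^S$, define the affinity

$$H(g;\hat\Gamma)=\sum_{z\in\{0,1\}^S,\ |z|\ge2}\sqrt{|\hat\Gamma(z)|\,P_g(z)}. \tag{3}$$

Suppose $\hat\Gamma_i(z)=\hat\Gamma(z,0_i)$ is also defined. The *read-off* of row $i$ from $(g,\hat\Gamma)$ is the point of $\Omega$ nearest to $\big(H(g;\hat\Gamma_i)/H(g;\hat\Gamma)\big)^2$.

The constants are

$$\theta=\frac{\gamma}{10},\quad \beta=\frac{\theta^2}{8L},\quad \beta_0=\frac{\gamma\beta}{4},\quad \Delta=\frac{\gamma\beta_0}{4},\quad \rho=\frac{\gamma\Delta}{8},$$

$$h=\lceil\log_{10}(6M)\rceil,\quad \tau=\frac{\gamma^{h+1}}{6M},\quad s=\lceil C_0\ln M\rceil,\quad s'=6s.$$

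For a target accuracy $\varepsilon\in(0,1)$, put

$$\varepsilon_0=24e^{-\Delta^2s'/30},\qquad \varepsilon_1=\min\Big\{\varepsilon_0,\frac{\varepsilon}{4M}\Big\},\qquad \xi=\frac{\varepsilon_1\gamma^{s'+1}}{16s'M}.$$

We take $C_0$ large. Every largeness requirement below has the form $(Ms/\gamma^h)^{c_1}\le e^{c_2\rho^2s}$ with absolute constants $c_1,c_2>0$, so $C_0=(L/\gamma)^{O(1)}$ suffices. Fix a grid $G\subseteq\Omega$ of size $O(1/(\gamma\rho))$ that comes within $\gamma\rho/4$ of every point of $\Omega$.

The algorithm repeats three steps, finding one complex per round. The residual is $\tilde\Lambda=\hat\Lambda-\sum_{j\text{ found}}\hat\Lambda_j$.

**Localization-Step.** If no pair $B$ has $\tilde\Lambda(1_B)\ge\tau$, go to the Polishing-Step. Otherwise let $T$ consist of one member of such a pair, and put

$$V=\{i\notin T:\ \tilde\Lambda(1_{T\cup\{i\}})\ge\tau\}.$$

While some $i\in V$ has $\tilde\Lambda(1_{T\cup\{i\}})\le\theta^{|T|+1}$, add that $i$ to $T$ and recompute $V$.

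**Isolation-Step.** Draw a uniform $s$-subset $S\subseteq V$ and set $\hat\Gamma(z)=\tilde\Lambda(1_T,z)$. Call $g\in G^S$ *accepted* if $H(g;\hat\Gamma)\ge e^{-\rho^2s/4}$. Choose an accepted $\hat g$ maximizing

$$\Psi(g)=\sum_{i\in S:\ g_i<1}g_i .$$

For $i\notin S\cup T$, let $\tilde d_i$ be the read-off from $(\hat g,\hat\Gamma)$.

**Refinement-Step.** Draw a uniform pair of disjoint $s'$-subsets $S',S''$ of $W=\{i\notin S\cup T:\tilde d_i<1\}$. Record a new complex $j$ as follows.

- For $i\notin S'$, let $\hat d_{ij}$ be the read-off from $(\tilde d|_{S'},\hat\Lambda)$.
- For $i\in S'$, use $S''$ in place of $S'$.
- Put $\hat A_j=\{i:\hat d_{ij}<1\}$ and $\hat o_j=H(\hat d_j|_{S'};\hat\Lambda)^2$, clipped to $[1/M,1/2]$.

This step uses $\hat\Lambda$ instead of the residual, which keeps errors from accumulating over the rounds.

**Polishing-Step.** For each found complex $j$, draw patterns $z',z''$ from $P_{\hat d_j}$ on its two sets $S',S''$, and keep them fixed. With the current estimates put

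$$D_j(z)=\tilde\Lambda(z)+\hat o_jP_{\hat d_j}(z).$$

Perform the following update $\lceil\log_2(1/\varepsilon_1)\rceil$ times, simultaneously for all $j$:

$$\hat d^{\,\rm new}_{ij}=\frac{D_j(z,0_i)}{D_j(z)}\quad(i\in\hat A_j),\qquad \hat o_j^{\,\rm new}=\frac{D_j(z')}{P_{\hat d_j^{\,\rm new}}(z')}. \tag{4}$$

Here $z=z'$ if $i\notin S'$, and $z=z''$ otherwise. Each value is clipped, as it is computed, to $[\gamma,1-\gamma]$ or $[1/M,1/2]$ respectively. Finally set

$$\hat\alpha_j=\frac{\hat o_j}{1+\hat o_j},\qquad \hat\nu_i=-\hat F(\{i\})+\sum_j\ln\frac{1+\hat o_j\hat d_{ij}}{1+\hat o_j}. \tag{5}$$

The algorithm aborts if an operation is undefined, if $|T|>h$, or if it finds more than $M$ complexes.

### 2.2 Recovery Guarantees for Peel-BMF

**Theorem 1.** *There is $C=(L/\gamma)^{O(1)}$ such that the following holds under (A1)–(A4). If $N\ge M^C\varepsilon^{-2}\ln n$, then with probability at least $1-1/M$, Algorithm **Peel-BMF** finds exactly $m$ complexes. After a permutation of their indexes,*

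$$\hat{\boldsymbol A}=\boldsymbol A,\qquad |\hat d_{ij}-d_{ij}|,\ |\hat\alpha_j-\alpha_j|,\ |\hat\nu_i-\nu_i|\le\varepsilon\quad(\forall i,j).$$

*It uses $O(M^Cn^2N)$ arithmetic operations, counting logarithms and square roots as single operations.*

Model selection is therefore automatic, and a polynomial overestimate of $m$ has polynomial cost. The exponent is large, and no claim of practical speed is made.

The first part of the next corollary is a smoothed analysis in the sense of [11]. It allows complexes that are nested, or that have exactly the same members.

**Corollary 1.** *Suppose (A1) holds with $\gamma_0$ in place of $\gamma$, and (A2) holds. In either case below, Theorem 1 applies with a constant $\gamma>0$, provided every complex has at least $C'\ln M$ members. Here $\gamma$ and $C'$ depend only on $L$, $\gamma_0$, and $\sigma$ or $c$.*

*(a) $\boldsymbol A$ is arbitrary, and the rates $d_{ij}$, $i\in A_j$, are independent with densities at most $1/\sigma$. Then (A3) holds with probability at least $1-1/M$.*

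*(b) The rates are arbitrary, and $|A_j\setminus A_{j'}|\ge c|A_j|$ for all $j\neq j'$, where $0<c\le1$.*

Part (b) covers the constant $\eta$ of [1]. By a Chernoff bound, its overlap condition also holds for the random supports of [8] once their expected size is a large multiple of $\ln M$. Nested complexes with identical rates are not covered.

**Proposition 1.**

*(a) Under (A1)–(A3) with $L=1$ and $\gamma=1/200$, complexes of size $\log_2m$ can have unidentifiable rates.*

*(b) Under (A1), (A2) and (A4) alone, reaching accuracy $\varepsilon\le1/12$ with probability $2/3$ can require $\frac13(6\varepsilon)^{-1-\log_2m}$ columns.*

Before the proofs, a small example shows the main obstacle. By eq.(2), $\Lambda_j(1_T)=0$ unless $T\subseteq A_j$, so one might try to grow a complex by testing $\Lambda(1_T)>0$. Now take $\alpha_j=1/3$, a common small weight $\eta$, and $T\subseteq A_j$ with $|T|=4$. The fourth cumulant of $y_j$ is $-2/27$, so $\Lambda_j(1_T)=-\frac{2}{27}\eta^4+O(\eta^5)$. Different complexes can therefore cancel. The Localization-Step visits only sets on which this is impossible.

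We prove Theorem 1 through five lemmas. Call an estimate *$\zeta$-accurate* if its absolute errors sum to at most $\zeta$ over the patterns with $|z|\ge2$ on any one set of size at most $s'+1$.

**Lemma 1.** *(a) For $|z|\ge2$,*

$$\Lambda(z)=\sum_j\Lambda_j(z),\qquad \Lambda_j(z)=\sum_{\ell\ge1}c_{j\ell}P_{d_j^\ell}(z),\qquad c_{j\ell}=\frac{(-1)^{\ell-1}o_j^\ell}{\ell}. \tag{6}$$

*(b) With probability at least $1-1/(2M)$, we have $|\hat F(B)-F(B)|\le3^{-s'-1}\xi$ for all $|B|\le s'+1$. On this event $\hat\Lambda$ is $\xi$-accurate.*

*(c) On that event, suppose the found complexes are distinct true complexes, with $\hat o_j$ and all $\hat d_{ij}$ within $\varepsilon_0$ of the truth. Let $R$ index the remaining ones. Then $\tilde\Lambda$ is a $\min\{\tau/2,e^{-\Delta^2s/10}\}$-accurate estimate of $\Lambda_R=\sum_{j\in R}\Lambda_j$.*

**Proof:** By eq.(1),

$$F(B)=-\sum_{i\in B}\nu_i+\sum_j\ln\frac{1+o_j\prod_{i\in B}d_{ij}}{1+o_j}. \tag{7}$$

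When $|Z_1|\ge2$, the alternating sum in eq.(2) removes constant and additive terms. Expanding the remaining logarithms gives (a).

Since $1-\alpha_j\ge e^{-2\alpha_j}$, (A2) gives $e^{F(B)}\ge e^{-2L|B|}$. So it suffices to estimate each all-zero probability within $\frac12\xi(3e^{2L})^{-s'-1}$. There are at most $(n+1)^{s'+1}$ sets $B$, and Hoeffding's inequality [10] shows that $M^C\varepsilon^{-2}\ln n$ columns suffice. The sums in eq.(2), over all patterns on one set, contain at most $3^{s'+1}$ terms. This proves (b). The event covers all small sets at once, so the algorithm may choose its sets adaptively.

For (c), each $c_{j\ell}$ has error at most $2^{1-\ell}\varepsilon_0$. On a set $S$, each $P_{d_j^\ell}$ has $\ell_1$-error at most $2|S|\ell\varepsilon_0$. By eq.(6), the total error of $\hat\Lambda_j$ is at most $4|S|\varepsilon_0$. The residual error is thus at most $\xi+4M(s'+1)\varepsilon_0$. This is small enough because $\xi\le\varepsilon_0=24e^{-\Delta^2s/5}$. Q.E.D.

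**Lemma 2.** *In the situation of Lemma 1(c), the Localization-Step goes to polishing if and only if $R=\emptyset$. Otherwise it ends with $|T|\le h$. With $R_T=\{j\in R:T\subseteq A_j\}$, it then has*

$$V=\bigcup_{j\in R_T}(A_j\setminus T),\qquad |A_j\cap V|\ge\beta|V|\ \text{ for some } j\in R_T. \tag{8}$$

**Proof:** Put $w_j(B)=o_j\prod_{i\in B}(1-d_{ij})$ and $w(B)=\sum_{j\in R}w_j(B)$. We first show, for $|B|\ge2$, that

$$\tfrac13w_j(B)\le\Lambda_j(1_B)\le2w_j(B)\qquad\text{if } |B|=2\ \text{ or }\ o_j2^{|B|-1}\le\tfrac13. \tag{9}$$

For $B=\{i,i'\}$, eq.(2) gives

$$\Lambda_j(1_B)=\ln\Big(1+\frac{w_j(B)}{(1+o_jd_{ij})(1+o_jd_{i'j})}\Big).$$

This lies between $w_j(B)/3$ and $w_j(B)$, since $w_j(B)\le o_j\le1/2$. In the other case, use $1-d^\ell\le\ell(1-d)$ and $\ell\le2^{\ell-1}$ in eq.(6) to get

$$|\Lambda_j(1_B)-w_j(B)|\le w_j(B)\sum_{\ell\ge2}\big(o_j2^{|B|-1}\big)^{\ell-1}\le\tfrac12w_j(B).$$

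So eq.(9) holds. All its terms vanish if $B\not\subseteq A_j$.

Suppose $2\le|B|\le h+1$ and eq.(9) applies to every remaining complex containing $B$. If there is no such complex, then $\Lambda_R(1_B)=0$. If there is one, then $\Lambda_R(1_B)\ge\gamma^{h+1}/(3M)=2\tau$. The test $\tilde\Lambda(1_B)\ge\tau$ distinguishes these cases, and in the second case

$$\tfrac14\tilde\Lambda(1_B)\le w(B)\le6\tilde\Lambda(1_B). \tag{10}$$

Applied to pairs, this proves the stopping claim.

Write $t=|T|$. The loop maintains two properties: $R_T\neq\emptyset$, and $w(T)\le6\theta^t$ if $t\ge2$. Indeed, when $t\ge2$ the second property gives

$$1/M\le o_j\le w(T)\gamma^{-t}\le6\cdot10^{-t}\qquad(j\in R_T).$$

Hence $t\le h$ and $o_j2^t\le1/3$. So eq.(9) applies to every extension $T\cup\{i\}$, as it also does when $t=1$. The set $V$ is therefore as in eq.(8), and eq.(10) preserves both properties when a row is added.

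At termination, eq.(10) gives $w(T\cup\{i\})\ge\theta^{t+1}/4$ for all $i\in V$. Also $w(T)\le6\theta^t$ for $t\ge2$, and $w(T)\le2L$ for $t=1$. In both cases $w(T\cup\{i\})\ge\beta w(T)$. Therefore

$$\beta|V|\,w(T)\le\sum_{j\in R_T}w_j(T)\sum_{i\in V}(1-d_{ij})\le w(T)\max_{j\in R_T}|A_j\cap V|.$$

Q.E.D.

From now on, $\|\cdot\|$ is the Euclidean norm on the set $S$ under discussion. By (A1), (A3) and $d(1-d)\ge\gamma/2$,

$$\sum_{i\in A_j}|d_{ij}-d_{ij'}^{\,\ell}|\ge\frac\gamma2|A_j|\qquad\text{for all }(j',\ell)\ne(j,1),\ \ell\ge0. \tag{11}$$

Say that $S$ *isolates* $j$ if

$$I_j(S):=\sum_{(j',\ell)\ne(j,1),\ \ell\ge0}2^{-\ell/4}e^{-\|d_j-d_{j'}^\ell\|^2/4}\le e^{-\Delta^2|S|/16}.$$

Let $\mathrm{BC}(u,v)=\sum_z\sqrt{P_u(z)P_v(z)}$ be the Bhattacharyya coefficient, summed over all patterns on $S$.

**Lemma 3.** *(a) Suppose $\sum_{i\in E}|d_{ij}-d_{ij'}^{\,\ell}|\ge\Delta|E|$ for all $(j',\ell)\ne(j,1)$ with $\ell\ge0$. Then a uniform $t$-subset of $E$ isolates $j$ with probability at least $1-7Me^{-\Delta^2t/16}$.*

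*Next let $|S|=t\ge s$, $g\in\Omega^S$, and $\Gamma=\sum_{j}\sum_{\ell\ge1}b_{j\ell}P_{d_j^\ell}$ with $|b_{j\ell}|\le2^{-\ell}$. Suppose $\sum_{|z|\ge2}|\hat\Gamma(z)-\Gamma(z)|\le e^{-\Delta^2t/10}$.*

*(b) If $H(g;\hat\Gamma)\ge e^{-\rho^2t/4}$, then $\|g-d_j^\ell\|^2\le\rho^2t$ for some $(j,\ell)$ with $b_{j\ell}\ne0$.*

*(c) Suppose $S$ isolates $j$, $b_{j1}\ge e^{-\rho^2t/8}$ and $\|g-d_j\|^2\le\rho^2t$. Put $\mu=\sqrt{b_{j1}}\,\mathrm{BC}(g,d_j)$ and $r_t=2e^{-\Delta^2t/30}$. Then $|H(g;\hat\Gamma)-\mu|\le r_t\mu$. If $\hat\Gamma_i$ estimates $\Gamma(\cdot,0_i)$ with the same error bound, the read-off of row $i$ is within $12r_t$ of $d_{ij}$.*

**Proof:** For (a), use $e^{-x^2/4}\le1-x^2/8$ for $|x|\le1$. By Cauchy–Schwarz, the mean over $i\in E$ of $e^{-(d_{ij}-d_{ij'}^\ell)^2/4}$ is at most $1-\Delta^2/8$. By Maclaurin's inequality, the expected product over a uniform $t$-subset is at most the $t$-th power of that mean. So $\mathbb E I_j(S)\le7Me^{-\Delta^2t/8}$, and Markov's inequality applies.

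For (b) and (c) we need

$$\mathrm{BC}(u,v)\le e^{-\|u-v\|^2/2},\qquad\text{and}\qquad \mathrm{BC}(u,v)\ge e^{-\|u-v\|^2/\gamma^2}\ \text{ for }u,v\in\Omega^S. \tag{12}$$

Both reduce to one coordinate. There $\mathrm{BC}^2\le1-(u-v)^2$, which gives the upper bound. For $u,v\in[\gamma,1-\gamma]$ we have $1-\mathrm{BC}\le(u-v)^2/(4\gamma)$ and $\mathrm{BC}\ge2\gamma$, so $-\ln\mathrm{BC}\le(u-v)^2/(8\gamma^2)$. For $u=1>v$ we have $-\ln\mathrm{BC}=-\frac12\ln v\le(1-v)^2/(2\gamma^2)$.

The square root is subadditive. Together with Cauchy–Schwarz, this shows that replacing $\hat\Gamma$ by $\Gamma$ changes $H$ by at most $e^{-\Delta^2t/20}$. If the conclusion of (b) fails, then

$$H(g;\hat\Gamma)\le3Me^{-\rho^2t/2}+e^{-\Delta^2t/20}<e^{-\rho^2t/4}.$$

For (c), note that $\|g-u\|^2\ge\frac12\|d_j-u\|^2-\|g-d_j\|^2$. By eq.(12), a term $(j',\ell)\neq(j,1)$ therefore changes $H$ by at most

$$2^{-\ell/2}e^{\rho^2t/2}e^{-\|d_j-d_{j'}^\ell\|^2/4}.$$

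It remains to account for the patterns omitted from eq.(3). Under $P_{d_j}$,

$$\Pr\{|z|\le1\}\le2\,\mathbb E\,2^{-|z|}\le2e^{-\|d_j-\mathbf 1\|^2/2}. \tag{13}$$

By Cauchy–Schwarz and $b_{j1}\le1/2$, these patterns contribute at most $e^{-\|d_j-\mathbf 1\|^2/4}$ to $\mu$. This is the term $(j,0)$ of $I_j(S)$. Since $\rho^2\le\Delta^2/1024$, we obtain

$$|H(g;\hat\Gamma)-\mu|\le e^{\rho^2t/2}I_j(S)+e^{-\Delta^2t/20}\le2e^{-\Delta^2t/20}.$$

Also $\mu\ge e^{-\rho^2t/16-\rho^2t/\gamma^2}\ge e^{-\Delta^2t/60}$, which gives the relative error $r_t$.

Appending $0_i$ multiplies $b_{j'\ell}$ by $d_{ij'}^{\,\ell}$. The same argument gives $|H(g;\hat\Gamma_i)-\sqrt{d_{ij}}\,\mu|\le r_t\mu$. As $r_t\le1/10$, the squared ratio is within $6r_t$ of $d_{ij}$. Moving to the nearest point of $\Omega$ at most doubles this error. Q.E.D.

**Lemma 4.** *In the situation of Lemma 1(c), suppose $R\ne\emptyset$. With probability at least $1-1/(4M^2)$, the next round records some $j\in R$ with $\hat A_j=A_j$, and with $\hat o_j$ and all $\hat d_{ij}$ within $\varepsilon_0$ of the truth.*

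**Proof:** Choose $C$ so that (A4) gives $|A_j|\ge8s/\gamma$, and note that $h\le s$. Let

$$\mathcal D=\{j\in R_T:|A_j\cap V|\ge\beta_0|V|\}.$$

For $j\in\mathcal D$, we have $A_j\setminus T\subseteq V$. So the sums in eq.(11), taken over $V$, are at least $\gamma|A_j|/2-h\ge\gamma|A_j|/4\ge\Delta|V|$. Apply Lemma 3(a), and Hoeffding's inequality for sampling without replacement [10]. Outside an event of probability $7M^2e^{-\Delta^2s/16}+2Me^{-2\beta_0^2s}$, the set $S$ isolates every $j\in\mathcal D$, and

$$\Big|\frac{|A_j\cap S|}{s}-\frac{|A_j\cap V|}{|V|}\Big|\le\beta_0\qquad(\forall j\in R_T). \tag{14}$$

The function $\Gamma(z)=\Lambda_R(1_T,z)$ has the form required in Lemma 3. Its coefficients vanish outside $R_T$, and $b_{j1}=w_j(T)\ge\gamma^h/M\ge e^{-\rho^2s/8}$ for $j\in R_T$.

For $j'\in\mathcal D$, round $d_{j'}|_S$ to $g_{j'}\in G^S$. By eq.(12), $\mathrm{BC}(g_{j'},d_{j'})\ge e^{-\rho^2s/16}$. Lemma 3(c) gives $H(g_{j'};\hat\Gamma)\ge(1-r_s)e^{-\rho^2s/8}$, so $g_{j'}$ is accepted. Thus $\hat g$ exists, and Lemma 3(b) gives $j\in R_T$ and $\ell\ge1$ with $\|\hat g-d_j^\ell\|\le\rho\sqrt s$.

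We claim that $j\in\mathcal D$ and $\ell=1$. On $([0,1-\gamma]\cup\{1\})^S$ we have $|\Psi(u)-\Psi(v)|\le\sqrt s\,\|u-v\|/\gamma$. By the maximality of $\hat g$,

$$\Psi(d_j^\ell)\ge\Psi(d_{j'})-2\rho s/\gamma=\Psi(d_{j'})-\Delta s/4\qquad(\forall j'\in\mathcal D). \tag{15}$$

Take for $j'$ the complex supplied by eq.(8). Then eq.(14) yields

$$|A_j\cap S|\ge\Psi(d_j^\ell)\ge\gamma(\beta-\beta_0)s-\Delta s/4\ge2\beta_0s.$$

By eq.(14) again, $j\in\mathcal D$. If $\ell\ge2$, then

$$\Psi(d_j)-\Psi(d_j^\ell)\ge\tfrac\gamma2|A_j\cap S|\ge4\Delta s,$$

which contradicts eq.(15) with $j'=j$. This proves the claim.

Lemma 3(c) now gives $|\tilde d_i-d_{ij}|\le12r_s\le\rho<\gamma$ for $i\notin S\cup T$. Hence $W=A_j\setminus(S\cup T)$ and $|W|\ge2s'$. The sums in eq.(11), taken over $W$, are at least $\gamma|A_j|/2-2s\ge\Delta|W|$. So both $S'$ and $S''$ isolate $j$, outside an event of probability $14Me^{-\Delta^2s'/16}$.

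Apply Lemma 3(c) with $\Gamma=\Lambda$ and $t=s'$. This is allowed because $b_{j1}=o_j\ge1/M$ and $\xi\le e^{-s'}$. Every $\hat d_{ij}$ is then within $12r_{s'}=\varepsilon_0<\gamma$ of $d_{ij}$, and so $\hat A_j=A_j$.

On $S'$, eq.(12) gives $\mathrm{BC}(\hat d_j,d_j)\ge e^{-s'\varepsilon_0^2/\gamma^2}\ge1-r_{s'}$. One more use of Lemma 3(c) gives $|\hat o_j-o_j|\le5r_{s'}\le\varepsilon_0$. The failure probabilities sum to at most $1/(4M^2)$. Q.E.D.

**Lemma 5.** *Suppose $\hat\Lambda$ is $\xi$-accurate and all complexes have been recorded as in Lemma 4. With probability at least $1-1/(4M)$, polishing brings every $\hat o_j$ and $\hat d_{ij}$ within $\varepsilon_1$ of the truth.*

**Proof:** Put $I=e^{-\Delta^2s'/16}$. On either isolating set of $j$, define

$$Q(z)=\sum_{(j',\ell)\ne(j,1),\ \ell\ge1}2^{-\ell/2}P_{d_{j'}^\ell}(z).$$

Under $P_{d_j}$, the mean of $\sqrt{Q/P_{d_j}}$ is at most $I$, by eq.(12). The law actually sampled is within total variation $s'\varepsilon_0$ of $P_{d_j}$. By Markov's inequality and eq.(13), the drawn pattern satisfies

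$$|z|\ge2,\qquad Q(z)\le I\,P_{d_j}(z), \tag{16}$$

except with probability $3\sqrt I+s'\varepsilon_0$. So all $2m$ patterns satisfy eq.(16) with the stated probability. Also $P_{d_j}(z)\ge\gamma^{s'}$, since the isolating sets lie in $A_j$.

Suppose the largest current parameter error is $\delta\le\varepsilon_0$. Put $K=M+(s'+1)/\gamma$, so that $K\delta\le1/10$. The supports are exact, and clipping keeps the parameters in a box containing the truth. On this box, each term $c_{j'\ell}P_{d_{j'}^\ell}(z)$ is either identically zero, or the logarithm of its absolute value is $\ell K$-Lipschitz in the maximum norm. The error of that term is therefore at most

$$\frac{2^{-\ell}}{\ell}\big(e^{\ell K\delta}-1\big)P_{d_{j'}^\ell}(z)\le K\delta\,2^{-\ell/2}P_{d_{j'}^\ell}(z).$$

The same bound holds for its error at $(z,0_i)$. In $D_j$, every estimated term except $(j,1)$ has been subtracted. Hence

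$$\Big|\frac{D_j(z)}{o_jP_{d_j}(z)}-1\Big|\le r,\qquad\Big|\frac{D_j(z,0_i)}{o_jP_{d_j}(z)}-d_{ij}\Big|\le r,\qquad r=M\big(K\delta I+\xi\gamma^{-s'}\big).$$

By the choices of $C_0$ and $\xi$, we have $4s'r/\gamma\le\delta/2+\varepsilon_1/4$. In particular $s'r/\gamma\le1/10$.

The new rates in eq.(4) have error at most $3r$. Consequently $|\ln(P_{\hat d_j^{\rm new}}(z')/P_{d_j}(z'))|\le3s'r/\gamma$, and the new $\hat o_j$ has error at most $4s'r/\gamma$. Thus

$$\delta^{\rm new}\le\delta/2+\varepsilon_1/4\le\varepsilon_0.$$

After $k$ updates, $\delta\le2^{-k}\varepsilon_0+\varepsilon_1/2$. This is at most $\varepsilon_1$ for the prescribed $k$. Q.E.D.

The three main statements now follow.

**Proof of theorem:** Fix a sample satisfying Lemma 1(b). By induction using Lemmas 1(c) and 4, each of the first $m$ rounds records a new true complex. The total failure probability is at most $1/(4M)$. By Lemma 2 the rounds then stop, and Lemma 5 gives accuracy $\varepsilon_1$.

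The map $o\mapsto o/(1+o)$ is 1-Lipschitz. Comparing eq.(5) with eq.(7) gives $|\hat\nu_i-\nu_i|\le\xi+2M\varepsilon_1\le\varepsilon$. The three failure probabilities sum to at most $1/M$.

Each round examines $O(n^2+hn)$ sets of size $O(s)$ and $|G|^s$ grid points. Each value of eq.(2) or eq.(3) costs $M^{O(C_0)}N$ operations. Polishing uses $O(nM\ln(1/\varepsilon_1))$ further values, and its empirical parts are computed only once. These costs fit the stated bound with $C=(L/\gamma)^{O(1)}$. Q.E.D.

**Proof of corollary:** In (b), every $i\in A_j\setminus A_{j'}$ contributes at least $\gamma_0$ to the sum in (A3). So we may take $\gamma=c\gamma_0$.

In (a), take $\gamma=\min\{\gamma_0/2,\sigma/16\}$, and choose $\ell_0$ with $(1-\gamma_0)^{\ell_0}\le\gamma_0/2$. For $\ell\ge\ell_0$, every entry of $d_{j'}^\ell$ is either $1$ or at most $\gamma_0/2$, so (A3) is automatic.

For $\ell<\ell_0$, condition on column $j'$. The events $|d_{ij}-d_{ij'}^{\,\ell}|<2\gamma$, $i\in A_j$, are independent, and each has probability at most $1/4$. By Hoeffding's inequality, more than half of them occur with probability at most $e^{-|A_j|/8}$. A union bound over at most $M^2\ell_0$ triples finishes the proof. Q.E.D.

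**Proof of proposition:** In both parts $\boldsymbol A$ is all ones, $\nu_i=0$, $\alpha_j=1/m$ and $M=m\ge4$.

For (a), let $m=2^n$. A Hamming ball of radius $n/8$ in $\{0.60,0.65,0.70,0.75\}^n$ has fewer than $2^n$ points. Greedy selection therefore gives $m$ vectors $d_j$ that differ pairwise in at least $n/8$ entries. Their average separation is at least $1/160$. For $\ell\ge2$, every entry of $d_j^\ell$ is at most $0.5625$.

So (A1)–(A3) hold on an open neighborhood in $\mathbb R^{mn}$. Take it small enough that no two of its points differ by a permutation of columns. The law of $\boldsymbol x$ is a continuous function of the rates with values in $\mathbb R^{2^n}$, and $mn>2^n$. By invariance of domain, this function is not injective.

For (b), let $m=2^{k-1}$, and let $n\ge k$ be large enough for (A4). For $v\in\{0,1\}^k$, let $d_v$ equal $\frac12-3\varepsilon v_i$ in row $i\le k$, and $\frac12$ elsewhere. One network uses the even vectors $v$ and the other uses the odd ones. No output is within $\varepsilon$ of both.

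Let $c_\ell$ be the common coefficients in eq.(6), and define a signed measure on $\{0,1\}^n$ by

$$\Gamma=\sum_{\ell\ge1} c_\ell\sum_v(-1)^{|v|}P_{d_v^\ell}.$$

The inner sum factorizes over the rows. Since $d\mapsto d^\ell$ is 1-Lipschitz on $[0,\frac12]$ and $\sum_\ell|c_\ell|\le1$, we get $\|\Gamma\|_1\le(6\varepsilon)^k$.

Let $*$ denote convolution under entrywise OR. All-zero masses determine a measure and multiply under $*$. By eq.(7), the two laws therefore satisfy $P=P'*\exp_*(\Gamma)$. Their total variation distance is at most $\frac12(e^{\|\Gamma\|_1}-1)\le(6\varepsilon)^k$. Distinguishing them with probability $2/3$ requires $N(6\varepsilon)^k\ge1/3$. Q.E.D.
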